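# A Sharp Threshold for Discovering Optimal Word-Association Patterns in Random Texts over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-proximity word-association pattern is a sequence of words that must occur in order, each starting between 1 and $k$ letters after the start of the previous one. We bound neither the number nor the lengths of the words, and ask when an optimal pattern can be found efficiently from uniformly random documents with arbitrary labels. There is a constant $\lambda$, defined by oriented percolation, such that the following holds for every $\delta>0$, every fixed alphabet size $\sigma\ge\sigma_0(\delta)$, and every fixed $k$. If $k\le(\lambda-\delta)\sigma$, then with high probability all sets of documents matched by patterns can be listed in polynomial time, so confidence and empirical error can be optimized exactly. If $k\ge(\lambda+\delta)\sigma$, then for infinitely many document lengths $L$, a sample of $L^3$ documents has $\exp(L^{\Omega(1)})$ such sets with high probability, and agnostic learning to accuracy $L^{-1/20}$ has statistical query cost $\exp(L^{\Omega(1)})$. No unproved hypothesis is used. We also show that the least gap bound with which one random sequence embeds in another is $(\lambda+o(1))\sigma$.

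## 1 Introduction

A basic task in text mining is to find a pattern that best explains a labeling of documents. Arimura, Wataki, Fujino and Arikawa [3] study this task for patterns made of two words at distance at most $k$. They treat $k$ as a small constant and obtain an almost linear running time on random texts. Their pruning experiments suggest the reason: a random text supports few patterns. They close by asking for an extension to richer patterns.

Arimura and Shimozono [2] extend the method to any fixed number of words. They also show that with an unbounded number of words, agreement on worst-case texts has no polynomial time approximation scheme unless P = NP.

In this paper, we ask how far the randomness of the text helps when the number of words is unbounded. The answer depends on the ratio of $k$ to the alphabet size $\sigma$. Let $p_c(\ell)$ be the critical probability of planar oriented site percolation with steps $-\ell,\dots,\ell$. We prove that
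$$\lambda=\lim_{\ell\to\infty}2\ell\,p_c(\ell)$$
exists and is at least $1.19$. For uniformly random documents, fixed $\sigma\ge\sigma_0(\delta)$ and fixed $k$, we obtain the following dichotomy.

| | $k\le(\lambda-\delta)\sigma$ | $k\ge(\lambda+\delta)\sigma$ |
|---|---|---|
| Matched sets in $L^3$ documents of length $L$, with high probability | polynomially many, listed in polynomial time | $\exp(L^{\Omega(1)})$ |
| Statistical query cost of agnostic learning to accuracy $L^{-1/20}$ | polynomial | $\exp(L^{\Omega(1)})$ |

The lower bounds hold for infinitely many $L$. They apply to algorithms that enumerate a representative of every matched set, and to statistical query algorithms with arbitrary hypotheses. They are not lower bounds for all algorithms.

The closest earlier work concerns the embedding of random sequences. Grimmett, Liggett and Richthammer [10] asked whether one infinite random binary sequence embeds in another with gaps at most $k$, and ruled out $k=2$. Basu and Sly [4] and Gács [9] proved that a sufficiently large $k$ works.

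The general theorem of [4] needs good blocks that always match and that tolerate large changes of speed. We have neither near the threshold, so we prove a different multiscale criterion. It needs only a small failure probability and an arbitrarily narrow range of speeds. The idea of crossing obstacles through holes is from [9]. Power-law estimates for conditional matching probabilities, with slowly decreasing exponents, are from [4].

In Section 3, we give the mining algorithm. In Section 4, we prove the multiscale criterion and locate the embedding threshold. In Section 5, we build from long embeddable patterns a pattern with polynomially large total influence, and derive the lower bounds. Section 6 concludes.

## 2 Preliminaries

### 2.1 Texts and patterns

Let $\Sigma$ be an alphabet of size $\sigma$. A *pattern* is a sequence $P=(\alpha_1,\dots,\alpha_d)$ of nonempty words, where $d\geq1$ is arbitrary. A *path* for $P$ in a text is a sequence of positions such that $\alpha_i$ occurs at $p_i$ and
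$$1\le p_{i+1}-p_i\le k .$$
The pattern *matches* the text if it has a path. As in [3], distances are measured between starting positions, and words may overlap. Unlike [3], we do not allow distance 0.

Paths can be *spliced*. If two paths satisfy $p_i\le p'_i$ and $p_{i+1}\ge p'_{i+1}$, then $p'_{i+1}-p_i$ and $p_{i+1}-p'_i$ both lie in $[1,k]$. So we may switch from either path to the other. In particular, the pointwise minimum of two paths is a path.

A *random text* has independent uniform letters. Regard $u\in\Sigma^t$ as a pattern of $t$ one-letter words, and count the distinct last positions of its paths with $p_1\in[1,k]$. Let $\varphi_t$ be the maximum over $u$ of the expectation of this count. Whether $p$ is a last position depends only on the text up to $p$. Hence
$$\varphi_{t+t'}\le\varphi_t\varphi_{t'} .\tag{1}$$

### 2.2 Data mining problem

A *sample* $S$ consists of $m$ documents of total length $n$, each labeled 0 or 1. The *matched set* of a pattern is the set of documents that it matches.

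**Definition 1 (Optimal Pattern Problem).** Given $S$, $k$ and a polynomial time computable score of matched sets, find a pattern of maximum score.

This includes both problems of [3]: maximizing confidence subject to a minimum support, and minimizing empirical error. The labels may depend on the documents in any way.

In *agnostic learning to accuracy $\eta$*, a document is uniform in $\Sigma^L$ and its label has an arbitrary conditional distribution. With probability at least $1/2$, the learner must output a Boolean function whose error exceeds that of the best pattern by at most $\eta$. A *statistical query* [12] asks for the expectation of a function $\Sigma^L\times\{0,1\}\to[-1,1]$ within tolerance $\tau$. The *cost* of $q$ such queries is $q/\tau^2$.

**Lemma 1.** *Draw $m\ge cL^2/\eta$ random documents of length $L$, for a suitable $c=c(\sigma)$. With probability at least $1-e^{-L}$, any list of $q$ patterns representing all matched sets yields an agnostic learner of accuracy $\eta$ and cost $16q/\eta^2$.*

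*Proof.* Patterns define $\exp(O(L^2))$ subsets of $\Sigma^L$. By a union bound, with the stated probability any two patterns with the same matched set differ on at most an $\eta/2$ fraction of $\Sigma^L$. Query the error of each listed pattern with tolerance $\eta/4$ and return the best. □

### 2.3 Oriented percolation

Open each site of $\mathbb Z^2$ independently with probability $p$. A lattice path moves from $(u,i)$ to an open site $(u',i+1)$ with $|u'-u|\le\ell$. The critical probability satisfies $0<p_c(\ell)<1$. Put
$$\omega_\ell=-\ln(1-p_c(\ell)),\qquad \lambda=\sup_{\ell\geq1}2\ell\omega_\ell .$$
Theorem 2 shows that this is finite and equals the limit in the introduction. We use two known facts.

**(F1)** If $p<p_c(\ell)$, the probability that the origin reaches level $t$ decays exponentially in $t$ ([1, 14]; see [11, Eq. (20)]).

**(F2)** If $p>p_c(\ell)$, there are $a\in(0,\ell]$ and $c>0$ with the following properties [11, Theorems 1, 4.3 and 4.9; our limit shape is a symmetric interval].

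1. Among any $j$ sites of a level, one starts an infinite path with probability at least $1-e^{-cj}$. The same holds for ending a path from level $-\infty$.
2. Let $t$ be large and $|u|\le at$. With probability at most $e^{-ct}$, the origin starts an infinite path while $(u,t)$ is reached from level 0 but not from the origin.

**Lemma 2.** *Let $p>p_c(\ell)$, let $N$ be large, and fix a line $u=u_0\pm ai/2$. With probability at least $1-\exp(-N^{1/9})$, an open path stays within $O(\sqrt N)$ of the line on levels $-N,\dots,N$.*

*Proof.* Let $t=\lceil\sqrt N\rceil$ and $j=\lceil N^{1/8}\rceil$. On each level divisible by $t$, take $j$ disjoint groups of $j$ sites next to the line. By (F2.1), each group has a site that starts an infinite path. This depends only on higher levels, so by (F2.1) again, one of these $j$ sites also ends an infinite path. By (F2.2) and a union bound over pairs, successive chosen sites are joined. The total failure probability is $N^{O(1)}e^{-cj}$. □

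## 3 The Mining Algorithm

Let $R(P)$ be the set of positions in the sample at which the last word of $P$ starts in some path. The set $R(P,\alpha)$ for an extended pattern depends only on $R(P)$ and $\alpha$. Figure 1 explores these sets, in the manner of a subword automaton [5].

```
Procedure: Find_All_Sets
Given: a sample S and a proximity k.
Output: patterns representing all matched sets.
1  Foreach nonempty subword α of a document do
2     if R(α) is new then store it with witness (α) and enqueue it;
3  While the queue is not empty do
4     remove a set R with witness P;
5     Foreach nonempty subword α of a document do
6        R' := the occurrences of α that start 1 to k letters
               after a position of R in the same document;
7        if R' is new then store it with witness (P,α) and enqueue it;
8  Output all witnesses and one word longer than every document.
```
**Fig. 1.** Listing all matched sets

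The procedure is correct on every input. Its time is polynomial in $n$ and in the number of sets $R(P)$.

**Lemma 3.** *Fix $\sigma$ and $k$ such that some $\varphi_t<1$. With probability at least $1-1/n$, a random sample has $n^{O(1)}$ distinct sets $R(P)$.*

*Proof.* By (1), we can choose $t=O(\log n)$ with $\varphi_t\le n^{-2}$. Concatenate the documents. For $u\in\Sigma^t$, the events that paths for $u$ start at given positions are independent if the positions are pairwise at least $kt$ apart. So the probability that some $u$ has $s$ such starting positions is at most $\sigma^t(n\varphi_t)^s$. This is at most $1/n$ for a constant $s$. Assume that it does not happen.

Suppose first that $P$ has at least $t$ words. Let $u$ consist of the first letters of its last $t$ words. Then $R(P)$ lies in a union of $s$ intervals of length $O(kt)$. The same holds if $P$ has fewer than $t$ words and one has length at least $t$, by taking its first $t$ letters as $u$. There are $(n2^{O(kt)})^s=n^{O(1)}$ sets of this kind.

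It remains to consider matching patterns with fewer than $t$ words, all shorter than $t$. Call index 1 a *record*. If $j$ is the last record before $i$, call $i$ a record when
$$|\alpha_i|-|\alpha_j|+k(i-j)\ge1 .\tag{2}$$
Otherwise $\alpha_i$ lies inside $\alpha_j$ in every path. Thus a run of $r$ non-records after $j$ acts on the position set by adding a fixed set of offsets contained in $[1,kr]$. It follows that $R(P)$ is determined by the following data.

- The number of words and the record indices: $2^{O(t)}$ choices.
- The offset sets: at most $2^{kt}$ choices.
- The lengths of the records: at most $2^{(k+1)t}$ choices. Indeed, $|\alpha_1|$ and the left sides of (2) are positive integers whose sum telescopes to at most $(k+1)t$.
- One path for $P$, from which the record words can be read: at most $nk^t$ choices.

The product is $n^{O(1)}$. □

The next comparison is a version of McDiarmid's replacement argument [13].

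**Lemma 4.** *Fix $\ell$ and $0<\omega<\omega_\ell$, and let $w=\lfloor\omega\sigma\rfloor$. If $\sigma$ is large and $k\le2\ell w$, then some $\varphi_t<1$.*

*Proof.* Fix $t$ and $u\in\Sigma^t$. Call $(p,i)$ open if the letter at position $p$ is $u_i$. One position at a time, replace these indicators by independent ones of mean $\beta=1/(\sigma-t)$.

A path visits each position at most once. So, given the other positions, a path either exists surely, or exists exactly when one of some $j\le t$ specified indicators is open. Before the replacement, the latter event has probability at most $j/\sigma$. Afterwards its probability is
$$1-(1-\beta)^j\ge \frac{j\beta}{1+j\beta}\ge \frac j\sigma .$$
Hence the replacements do not decrease the probability of a path.

Now group the positions into bins of length $w$, and open a bin on a level if one of its positions is open. This has probability tending to $1-e^{-\omega}<p_c(\ell)$. A path advances by $0,\dots,2\ell$ bins per level. By (F1), a path with $p_1\in[1,k]$ exists with probability at most $c_1e^{-c_2t}$ for large $\sigma$, where $c_1,c_2$ depend only on $\ell,\omega$.

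A further letter has at most $k(t+1)$ possible positions, and occurs at each with probability $1/\sigma$ independently of the earlier text. So $\varphi_{t+1}\le2\ell\omega(t+1)c_1e^{-c_2t}$. This is less than 1 for a large fixed $t$. □

**Theorem 1.** *Fix $\delta>0$, $\sigma\ge\sigma_0(\delta)$ and $k\le(\lambda-\delta)\sigma$. With probability at least $1-1/n$ over random documents, Find_All_Sets runs in polynomial time, and thus solves the optimal pattern problem for all labelings. Patterns are agnostically learnable to accuracy $\eta$ with time and statistical query cost polynomial in $L/\eta$. The degrees of the polynomials depend on $\sigma$ and $k$.*

*Proof.* Choose $\ell$ and $\omega<\omega_\ell$ with $2\ell\omega>\lambda-\delta$, and apply Lemmas 4 and 3. The learner draws its own unlabeled documents and uses Lemma 1. □

## 4 Embedding Long Patterns

### 4.1 Routes and faults

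Let $x$ be a two-sided random text, and let $y=(y_i)_{i\in\mathbb Z}$ be an independent sequence of i.i.d. *symbols*. Put $\mu_0=10^6$. We treat two models together.

- In the *plain model*, a symbol is a uniform letter.
- In the *masked model*, two letters $0,1$ are *reserved* and the others are *ordinary*. A symbol is each of the words $00,01,10,11$ with probability $\sigma^{-2\mu_0}$, and is otherwise a uniform ordinary letter.

In both models, any two consecutive letters contain a possible symbol. The masked model is used in Section 5.

Fix positive integers $w,h$ with $\gamma=w/h\le1/3$. Position $p$ occupies the interval $((p-1)/h,p/h)$ of the horizontal axis. The $h$ positions between consecutive integers form a *unit*. By *slope* we mean horizontal displacement divided by vertical displacement.

A *route* is a curve $(f(b),b)$ with all difference quotients of $f$ in $[\gamma,2]$, subject to one condition. At each height $i-\frac12$ in its range, it lies over a position where $y_i$ occurs within a single unit. A route gives a path whenever $k\ge2h$. Routes can be concatenated at any common point. We write $z\to z'$ if a route leads from $z$ to $z'$.

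Fix a scale $D$, an even square, and $\varepsilon\in(0,\frac12]$.

- A point is a *source* if a route of height $\sqrt D$ starts there, a *sink* if one ends there, and a *hub* if both hold.
- A pair $z,z'$ is *$\varepsilon$-aligned of height $t$* if $z'-z=(t+s,t)$ with $|s|\le\varepsilon t$.
- A *break* is an $\varepsilon$-aligned pair of height in $[D/10,D/2]$ such that $z$ is a source, $z'$ is a sink, and $z\not\to z'$.

Divide the plane into half-open $D\times D$ *cells*, arranged in columns and rows. A square is *crossed* if a route joins its lower left and upper right corners. For a square with integer corners, this depends only on its own parts of $x$ and $y$. For a column, let $Q$ be the conditional probability, given $x$, that a specified cell of it is crossed. For a row, define $Q$ in the same way given $y$.

**Definition 2.** Condition $\mathcal H(D,\varepsilon,\mu,\theta)$ says:

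- (a) a break starts in a given cell with probability at most $D^{-300}$;
- (b) $\mathbb E\,Q^{-\mu}\le D^\theta$, both for columns and for rows.

In Lemmas 5–7 we assume this condition, with $\varepsilon\ge\varepsilon_*>0$, $\mu_0/2\le\mu\le\mu_0$ and $0<\theta\le1/4$. We also assume that $\Gamma=D^\theta$ exceeds a constant depending only on $\gamma$ and $\varepsilon_*$. We shall deduce $\mathcal H(D',\varepsilon',\mu',\theta/2)$, where
$$D'=D^{10},\qquad \varepsilon'=\varepsilon-2D^{-1/20},\qquad \mu'=(1-\theta)\mu .$$

Call a cell *faulty* if a break starts within distance $D^{0.9}$ of it, or if some point of it has no hub within distance $D^{0.9}$. Distances are in the maximum norm. Faultiness depends only on the three nearest columns of $x$ and the three nearest rows of $y$.

**Lemma 5.** *A cell is faulty with probability at most $D^{-299}$. Moreover, let a source $z$ and a sink $z'$ be $(\varepsilon-D^{-1/20})$-aligned of height at least $D$. If the segment $[z,z')$ meets no faulty cell, then $z\to z'$.*

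*Proof.* By Jensen's inequality, $\mathbb EQ\ge D^{-0.1}$. So an integer point starts a route of height $2\sqrt D$ with at least this probability, and the midpoint of such a route is a hub. Near any integer point, make $\lfloor D^{0.4}/8\rfloor$ independent attempts, spaced $4\sqrt D$ apart along the diagonal. All fail with superpolynomially small probability. A union bound and (a) give the first claim.

For the second claim, divide the segment into equal parts of height between $D/5$ and $2D/5$. Replace the interior division points by hubs within distance $D^{0.9}$. This changes slopes by $O(D^{-0.1})$, so successive points are $\varepsilon$-aligned of height in $[D/10,D/2]$. None of these pairs is a break. □

### 4.2 Bypassing the faults

A *vertical strip* is a run of consecutive columns. It is *crossed at height $b$* if all squares on the diagonal that begins at height $b$ on its left edge are crossed, one square for each column. Horizontal strips are treated symmetrically.

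**Lemma 6.** *Condition (a) holds for $D'$ and $\varepsilon'$.*

*Proof.* Work in $[-D',3D']^2$, which has $4D^9$ columns and as many rows. Consider three events.

**(E1)** There are no 11 faulty cells whose column indices pairwise differ by at least 3 and whose row indices also do.

Such cells are faulty independently. So (E1) fails with probability at most $(16D^{18-299})^{11}$.

**(E2)** Every column and every row has $Q\ge D^{-1/100}$.

By (b), this fails with probability at most $8D^{9-4999}$.

**(E3)** Take any disjoint vertical strips with at most 90 columns in total. Assign them integer heights $b_i$ so that their diagonals occupy disjoint ranges of heights. Then for some integer $s\in[0,D^2]$, every strip $i$ is crossed at height $b_i+s$. The symmetric statement holds for horizontal strips.

Fix $x$ satisfying the column part of (E2). Each $s$ succeeds with probability at least $D^{-0.9}$. Among the multiples of $D$, each shift shares symbols with only $O(1)$ others. So there are $\Omega(D)$ independent attempts, and all fail with probability $\exp(-\Omega(D^{0.1}))$. There are $D^{O(1)}$ choices of strips and heights. The same argument applies to rows.

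Thus all three events hold with probability at least $1-D^{-3000}$. We show that they exclude a break of scale $D'$ starting in $[0,D')^2$.

Take a maximal family of faulty cells separated as in (E1). It has at most ten members. Call a column or row *blocked* if its index is within 2 of that of a member. Every faulty cell lies in a blocked column or a blocked row. Form maximal strips from the columns within 4 of a member, and likewise from the rows. There are at most 90 columns and 90 rows in these strips. The two outermost ones on each side of a strip are not blocked.

Let $z,z'$ be a source and a sink of scale $D'$ that are $\varepsilon'$-aligned of height in $[D'/10,D'/2]$. The route from $z$ has height $D^5$. It spends height $O(D^4/\gamma)$ within distance $D^4$ of the strips. So its first half contains a point $z_1$ at distance at least $D^4$ from all strips. This point is a source of scale $D$. Choose a sink $z_2$ on the route into $z'$ in the same way. It suffices to show $z_1\to z_2$.

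The line $z_1z_2$ has slope within $\varepsilon'+1/D$ of 1. There are at most 100 rectangles where a vertical strip meets a horizontal strip. Translate the line horizontally by at most $D^3$ to a line $\Lambda$ at horizontal distance at least $D^{2.5}$ from all of them. This is possible because each rectangle excludes translations of total length $O(D^{2.5})$.

Assign heights to the vertical strips between $z_1$ and $z_2$ as follows. Start where $\Lambda$ enters the first strip. Move with slope 1 inside strips and parallel to $\Lambda$ between them, rounding the height on entering each strip. This stays within $O(D)$ of $\Lambda$. By (E3), a common shift gives crossings of all these strips. Do the same for the horizontal strips.

In each crossing, let $v^-$ be the corner after its first square and $v^+$ the corner before its last square. Both are hubs, and $v^-\to v^+$. Order the crossings along $\Lambda$. Link $z_1$ to the first $v^-$, each $v^+$ to the next $v^-$, and the last $v^+$ to $z_2$. If there is no strip, link $z_1$ directly to $z_2$. There are three kinds of links.

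- Between strips of the same direction, the displacement is $(2D,2D)$ plus a vector parallel to $\Lambda$, with rounding error at most 1.
- Between strips of different directions, the height is $\Omega(D^{2.5})$, and both ends are within $O(D^2)$ of $\Lambda$.
- A link at $z_1$ or $z_2$ has height $\Omega(D^4)$, and both ends are within $O(D^3)$ of $\Lambda$.

Every link is therefore $(\varepsilon-D^{-1/20})$-aligned of height at least $D$. The chain increases in both coordinates, and it passes each blocked column or row between some $v^-$ and the corresponding $v^+$. So no link meets a faulty cell. Lemma 5 gives $z_1\to z_2$. □

### 4.3 Crossing an exceptional text

**Lemma 7.** *The crossing probability $Q'$ at scale $D'$ satisfies $\mathbb E\,Q'^{-\mu'}\le\Gamma^5=D'^{\,\theta/2}$.*

*Proof.* We treat columns; exchanging the axes gives the proof for rows. Number the columns of scale $D$ by $1,\dots,N$, where $N=D^9$. Call one of them *bad* if it has $Q<1/D$, or if a given cell of it is faulty with conditional probability above $D^{-100}$ given $x$. Otherwise call it *good*. Badness depends on three consecutive columns. By Markov's inequality its probability is at most $D^{-150}/5$.

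Consider the columns whose index is within 2 of a bad index, of 0, or of $N+1$. Let $V_0,\dots,V_r$ be their maximal runs, and let $Q(V)$ be the product of $Q$ over a run $V$. The two columns of a run nearest to a gap between runs are good. If $r=0$, then $Q'\ge Q(V_0)$.

*A lower bound for fixed $x$.* Let $r\ge1$. Choose a longest gap, of $g^*$ columns. For $0<i<r$, let $g_i$ be the length of the gap next to $V_i$ on the side away from the chosen gap. Put
$$M_i=1+\lfloor\varepsilon g_i/(10|V_i|)\rfloor .$$
We claim that
$$Q'\ \ge\ \tfrac12\,Q(V_0)Q(V_r)\prod_{0<i<r}\tfrac12\min\{1,M_iQ(V_i)\}.\tag{3}$$

A *trial* of $V$ at offset $o$ tests whether cell $(I,I+o)$ is crossed for every $I\in V$. Try $V_0$ and $V_r$ at offset 0. Then proceed from the left toward the chosen gap. If the previous run succeeded at offset $o$, give $V_i$ the candidate offsets $o\pm j|V_i|$ for $0\le j<M_i$. Use the minus sign throughout if $o>0$, and the plus sign otherwise. Try the candidates in increasing order and stop at the first success. If $Q(V_i)>1/2$, try only $o$. Proceed from the right in the same way, in decreasing order.

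All trials made use disjoint rows, and all offsets have absolute value at most $\varepsilon g^*/10$. Hence every run succeeds with probability at least twice the right side of (3).

Condition on the outcomes of all trials in a successful search. Define the hubs $v^\pm$ as in Lemma 6. The link across each gap is $(\varepsilon/4)$-aligned of height at least $2D$. Each cell on the half-open link lies in a good column. Each of its three nearest rows is of one of three kinds.

- It was not examined.
- It belongs to a failed trial. This conditions the rows of that trial on an event of probability at least $1/2$.
- It was used to cross a good column. This conditions that row alone on an event of probability at least $1/D$.

These conditionings concern disjoint rows. So the cell is faulty with conditional probability at most $D^{3-100}$. There are at most $D^{18}$ cells. By Lemma 5, all links are realized by routes with conditional probability at least $1/2$. This proves (3).

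*Averaging over $x$.* For an interval $V$ to be a run, each of its columns must be within 2 of index 0, of index $N+1$, or of a bad column of $V$ that is not next to a gap. Call this event $B(V)$. It depends only on the text in $V$, and on an adjacent column 0 or $N+1$ if there is one. So the pairs $(B(V),Q(V))$ are independent for the runs of a fixed configuration.

Let $v=|V|\ge3$. Under $B(V)$, any five consecutive columns of $V$ contain a bad one. If $v$ is 3 or 4, then $V$ itself contains one. Taking alternate groups of five gives $\Pr B(V)\le D^{-10v}$. By Hölder's inequality,
$$\mathbb E\big[Q(V)^{-\mu'};B(V)\big]\le\Gamma^{v}D^{-10v\theta}=\Gamma^{-9v}.$$
A run of length 2 can occur only at an end, and contributes at most $\Gamma^2$. So each end run, summed over its length, contributes at most $2\Gamma^2$. An interior run, summed over its length and its gap $g_i$, contributes at most
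$$2^{\mu}\sum_{v\ge5}\sum_{g=1}^{N}\Big(D^{-10v}+(10v/\varepsilon)^{\mu}g^{-2}\Gamma^{-9v}\Big)\le\frac12 .$$
A configuration is determined by $r$, the index of the chosen gap, the run lengths and the $g_i$. Including the case $r=0$, we obtain
$$\mathbb E\,Q'^{-\mu'}\le1+2^\mu(2\Gamma^2)^2\sum_{r\ge1}r2^{1-r}\le\Gamma^5. \qquad\square$$

### 4.4 The first scale and the threshold

Fix $\ell$ and $\omega>\omega_\ell$. From now on let $w=\lfloor\omega\sigma\rfloor$ and $h=(\ell+2)w$, so that $\gamma=1/(\ell+2)$.

**Lemma 8.** *There is $\varepsilon_0>0$ such that, for every large even square $D$ and then every large $\sigma$, condition $\mathcal H(D,\varepsilon_0,\mu_0,1/4)$ holds in both models.*

*Proof.* Divide the text into bins of length $w$, and open $(u,i)$ if $y_i$ occurs in bin $u$. As $\sigma\to\infty$, any fixed finite set of these indicators converges in law to independent indicators of mean $1-e^{-\omega}>p_c(\ell)$. An open path with steps of $2,\dots,2\ell+2$ bins gives a route. This is a shear of the model in Section 2.3, with central slope 1.

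*(a)* Let $\kappa=a/(2\ell+4)$ and $\varepsilon_0=\kappa/2$. Replace the coordinates $(X,Y)$ by $((X-Y)/\kappa,Y)$, so that slopes $1\pm\kappa$ become $\pm1$. Let $e=\sqrt D/100$. A *rail* at a point is a route that follows the line of slope $1$ or $-1$ through it within horizontal distance $e$, for height $100e$ in both directions.

Apply Lemma 2 at the integer points of the original coordinates. For large $D$ and then large $\sigma$, with probability at least $1-D^{-300}$, both rails exist at every point of the original square $[-3D,3D]^2$. Two rails of opposite slopes meet within height $e$ of the crossing of their lines, provided both extend that far.

Let $z,z'$ be an $\varepsilon_0$-aligned source and sink of height in $[D/10,D/2]$. The two rails at $z+(0,10e)$ pass on opposite sides of $z$ and then meet. The route from $z$ must meet one of them by that height, so $z$ reaches their meeting point. Likewise, the meeting point of the rails at $z'-(0,10e)$ reaches $z'$.

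The horizontal displacement from $z+(0,10e)$ to $z'-(0,10e)$ is at most $0.6$ times the vertical one. So these points are joined by a zigzag with alternating slopes $\pm1$ and sides of height between $5e$ and $50e$. Follow a rail along each side, using rails already chosen for the first and last sides. This gives $z\to z'$.

*(b)* The origin is a source with probability bounded below independently of $D$, once $\sigma$ is large: use an open lattice path from bin 2 of level 1. The same holds for sinks. The events that $(0,0)$ is a source and that $(D/2,D/2)$ is a sink are independent. Applying (a) to both halves of the diagonal, a cell is crossed with probability at least a constant $q_0>0$ independent of $D$.

Fix $D$ and let $\sigma\to\infty$. We use the fact that a cell is crossed whenever $y_i$ occurs in the middle third of unit $i$ for all $i$.

For a column, this fact gives $Q\ge\sigma^{-2\mu_0D}$. Changing one of its $hD$ letters changes $Q$ by $O(D/\sigma)$, because some symbol must contain the old or the new letter. By the bounded differences inequality, $\Pr[Q<q_0/2]\le e^{-\Omega(\sigma)}$.

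For a row, $Q$ has the same value whenever the $D$ symbols are distinct letters. This event has probability $1-o(1)$, so the value is at least $q_0/2$. In general $Q\ge c^D\sigma^{-j}$, where $j$ counts the two-letter symbols and $c>0$ is a constant. Each two-letter symbol has probability $\sigma^{-2\mu_0}$. So the remaining rows contribute $o(1)$ to $\mathbb EQ^{-\mu_0}$.

In both cases $\mathbb EQ^{-\mu_0}\le(2/q_0)^{\mu_0}+o(1)\le D^{1/4}$. □

**Lemma 9.** *For all large $\sigma$, in both models, there are $\vartheta,\varepsilon>0$ such that the following hold for all large $t$.*

1. *A route of height $t$ starts at the origin with probability at least $\vartheta$. The same holds for ending there.*
2. *With probability at least $1-t^{-7}$, every line of slope $1\pm\varepsilon$ through $[-t,t]\times\{0\}$ is followed by a route within distance $t^{0.4}$ on heights $[0,t]$.*

*Proof.* Start from Lemma 8 with a large $D_0$ and iterate Lemmas 6 and 7. The scales are $D_j=D_0^{10^j}$, and $\theta_j=2^{-j-2}$. The exponent $\mu$ stays above $\mu_0/2$, the alignment parameter stays above $\varepsilon_0/2$, and $D_j^{\theta_j}$ increases. So the iteration continues forever.

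Let $\vartheta_j$ be the probability that the origin is a source of scale $D_j$. Then $\vartheta_0\ge D_0^{-0.1}$. If no cell of scale $D_j$ in $[0,D_{j+1})^2$ is faulty, Lemma 5 joins such a source to a hub near the center of this square. Hence $\vartheta_{j+1}\ge\vartheta_j-D_j^{-200}$, and $\inf\vartheta_j>0$. The proof for sinks is the same.

For the second claim, take $\varepsilon=\varepsilon_0/4$ and choose $j$ with $D_j^3\le t<D_j^{30}$. With probability at least $1-t^{-7}$, no cell of scale $D_j$ within distance $5t$ of the origin is faulty. Choose hubs along the line at vertical spacing about $2D_j$ and join them by Lemma 5. The route stays within $O(D_j)=O(t^{1/3})$ of the line. □

**Theorem 2.** *The constant $\lambda$ is finite, equals $\lim_\ell2\ell p_c(\ell)$, and is at least $1.19$. For $\delta>0$ and $\sigma\ge\sigma_0(\delta)$, consider infinite paths with $p_1\in[1,k]$ in a random text.*

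- *If $k\le(\lambda-\delta)\sigma$, every fixed infinite sequence of letters has such a path with probability zero.*
- *If $k\ge(\lambda+\delta)\sigma$, an independent uniformly random sequence has one with positive probability.*

*Proof.* By Lemma 9 in the plain model and compactness, a random sequence has an infinite path with positive probability when $k\ge(2\ell+4)\omega\sigma$, $\omega>\omega_\ell$, and $\sigma$ is large. By (1), this is impossible when some $\varphi_t<1$. Lemma 4 therefore gives
$$2\ell\omega_\ell\le\lambda\le(2\ell+4)\omega_\ell\quad\text{for every }\ell .$$
So $\lambda$ is finite, $\omega_\ell\to0$, and both bounds converge to $\lambda$. The two assertions about paths follow.

Finally, sum over the position of the second letter. If $k/\sigma\to\rho$, then
$$\varphi_2\to2\int_0^\rho(1-e^{-u})\,du=2(\rho-1+e^{-\rho}).$$
This is less than 1 at $\rho=1.19$. □

## 5 Agnostic PAC-learning above the Threshold

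Fix $\delta>0$, a large $\sigma$, and $k\ge(\lambda+\delta)\sigma$. Choose $\ell$ and $\omega>\omega_\ell$ with $(2\ell+4)\omega<\lambda+\delta$. Then $2h\le k$, and Lemma 9 applies in the masked model. Constants in this section may depend on all these choices.

### 5.1 A pattern with large total influence

For a large integer $T$, put
$$r=\lceil20\log_2T\rceil,\quad K=\sigma^r,\quad H=\lceil KT^{1/8}\rceil,\quad A=\lceil\sqrt H\rceil,\quad B=2kA .$$
Then $T^{20}\le K\le T^{O(1)}$. Fix symbols $y_1,\dots,y_H$ with the following properties, where probabilities are over the text.

- The first $A$ symbols have a route from a given integer point with probability at least $\vartheta/2$.
- The last $A$ symbols have a route into a given integer point with probability at least $\vartheta/2$.
- The event of Lemma 9(2), with $t=H$, fails with probability at most $H^{-6}$.

Such symbols exist. For random symbols, the first two properties are independent and each has probability at least $\vartheta/2$. The third fails with probability at most $1/H$.

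Take ordinary letters $\#,\mathtt a,\mathtt b$ and distinct words $u_1,\dots,u_T\in\{\mathtt a,\mathtt b\}^{r-7}$. The *marker* of stage $i$ and *type* $z\in\{0,1\}^3$ is
$$\beta_i(z)=\#\,z_1\,\mathtt a\,z_2\,\mathtt a\,z_3\,\mathtt a\,u_i .$$
Occurrences of markers never overlap. The reserved letters in a marker are isolated, so changing its type changes no occurrence of a masked symbol. This is the purpose of the masked model.

Let $G_i$ list the ordinary letters of $\beta_i$ after $\#$, as one-letter words, followed by $y_1,\dots,y_H$. For a vector $b$ of $T$ types, define
$$P_b=(\beta_1(b_1),G_1,\dots,\beta_T(b_T),G_T).$$
For an occurrence $p$ of a marker of stage $i$, let $R_i(p)$ be the set of possible positions of $y_H$ when $G_i$ is matched after it.

Call $p$ a *station* of stage $i$ if two further conditions hold. First, $G_i$ can be matched after $p$ as far as $y_A$. Second, if $i>1$, the last $A$ symbols have a path ending in $[p-k,p-1]$. Being a station depends only on the text within distance $B$ of $p$, and not on the types. A position is a station of a given stage and type with probability between $\vartheta^2/(4K)$ and $1/K$.

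Let $\mathcal G$ be the event that Lemma 9(2) holds for $O(T)$ horizontal translates, enough to cover all positions of absolute value at most $10kTH$. It fails with probability $O(TH^{-6})$.

**Lemma 10.** *There is $c_0>0$ such that, on $\mathcal G$, every station $p\in[1,5kTH]$ of stage $i$ has these properties.*

1. *$R_i(p)$ is nonempty, and $\max R_i(p)-\min R_i(p)\ge c_0H$.*
2. *Every station $q$ of stage $i+1$ with $\min R_i(p)+k<q\le\max R_i(p)$ can follow $p$ in a path.*

*Proof.* Take the path from $p$ as far as $y_A$. Choose a route of slope about $1+\varepsilon$ starting to its left and one of slope about $1-\varepsilon$ starting to its right, both within distance $O(H^{0.4})$. They cross within $O(H^{0.4})<A$ levels, and our path meets one of them no later than that. By splicing, $p$ reaches the ends of both routes. These are $\Omega(H)$ apart.

Apply the same argument backward from $q$. It gives two paths for $y_1,\dots,y_H$ that end at the same $q'\in[q-k,q-1]$ and start $\Omega(H)$ apart. Consider paths from $p$ to the minimum and the maximum of $R_i(p)$. At $y_1$ they are only $O(r)$ apart, and at $y_H$ they lie on opposite sides of $q'$. So one of the paths to $q'$ starts outside them and ends between them. Splicing gives $q'\in R_i(p)$. □

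Let $f_b$ be the indicator that $P_b$ matches a document in $\Sigma^L$. Let $b^i$ be any vector that differs from $b$ exactly at stage $i$.

**Lemma 11.** *For some $L$ with $T^{20}\le L\le T^{O(1)}$,*
$$\sum_{i=1}^T\big(\Pr[f_b\vee f_{b^i}]-\Pr[f_b]\big)=\Omega(T^{1/4}).$$

*Proof.* Allow one or two types at each stage, and scan an infinite random text greedily. Put $s_0=0$. Let $q_i$ be the first station of stage $i$ and of an allowed type after $s_{i-1}+B$. Let $s_i$ be the position of the last letter of the occurrence of $y_H$ at $\min R_i(q_i)$. If $R_i(q_i)$ is empty, let $s_i=q_i+2kH$.

Each $s_i$ is a stopping time, and stage $i$ examines only the text after $s_{i-1}$. So the increments $s_i-s_{i-1}$ are independent.

*Waiting times.* Two given positions both carry markers of stage $i$ with probability $O(K^{-2})$. By Bonferroni's inequality, an interval of length $cK$ contains an allowed station with probability bounded below, for a small constant $c$. Intervals more than $2B=o(K)$ apart are independent. So the wait $q_i-s_{i-1}$ has an exponential tail at scale $K$. Its mean is at least $K/8$, since it is at most $K/4$ with probability at most $1/2$.

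*The greedy scan is optimal.* Except with probability
$$O(TH^{-6})+O(TB/K)+T\exp(-\Omega(T^{1/8}))\le T^{-8},$$
the following all hold: $\mathcal G$ occurs, every wait is at most $\min(c_0,1)H/2$, and no marker of stage $i$ starts in $(s_{i-1},s_{i-1}+B]$.

In that case Lemma 10 joins the $q_i$ into a match ending at $s_T$. Conversely, in any match starting at a positive position, the markers are stations. By splicing, $\min R_i(p)$ is nondecreasing in $p$ wherever it is defined. By induction, the $i$-th marker is therefore at or after $q_i$. Hence a match within $[1,L]$ exists exactly when $s_T\le L$.

*The gain from a second type.* Let $X_1$ and $X_2$ be the increments of a stage started at 0, with one and with two allowed types. Let $q$ be the first station of either type. By symmetry, its type is uniform on the two and independent of $(q,X_2)$.

If it has the original type, put $Y=X_2$. Otherwise put $Y=q+B+X_1'$, where $X_1'$ is the one-type increment restarted at $q+B$. This is an independent copy of $X_1$, so
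$$\mathbb EY=\tfrac12\mathbb EX_2+\tfrac12(\mathbb Eq+B+\mathbb EX_1).$$

We have $X_1=Y$ unless another marker of this stage starts in $(q,q+2B]$. To bound this probability, sum over the value $p$ of $q$. The absence of allowed stations before $p-B$ is independent of the text from $p$ on. The sum is therefore $O(K)\cdot O(B/K^2)=O(B/K)$. By the Cauchy–Schwarz inequality, $|\mathbb EX_1-\mathbb EY|=O(H\sqrt{B/K})=o(K)$. It follows that
$$\mathbb EX_1-\mathbb EX_2\ge K/9 .$$

*Choosing $L$.* Let $Z$ be $s_T$ for the types $b$. Let $Z_i$ be $s_T$ when the second type is also allowed at stage $i$. Then $K/9\le\mathbb EZ-\mathbb EZ_i=O(H)$.

Each of these variables is a sum of $T$ independent variables with exponential tails at scale $H$. Let $J$ be the set of integers within $HT^{5/8}$ of $\mathbb EZ$. By Bernstein's inequality, the tail probabilities outside $J$ sum to $o(1)$. Hence
$$\sum_{L\in J}\big(\Pr[Z_i\le L]-\Pr[Z\le L]\big)\ge K/10 .$$
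Sum over $i$ and average over $L$. Some $L\in J$ gives a total of $\Omega(TK/(HT^{5/8}))=\Omega(T^{1/4})$. Passing from the scans to the actual matches changes this by $O(T^{-7})$. Finally, $TH/2\le L=O(TH)$. □

### 5.2 From influence to statistical queries

We use the duality between agnostic learning and $L_1$ approximation, as in [6, 7]. We bound influence by Markov's inequality for polynomials, as in [8].

**Theorem 3.** *Fix $\delta>0$, $\sigma\ge\sigma_0(\delta)$ and $k\ge(\lambda+\delta)\sigma$. There is $c>0$ such that the following hold for infinitely many $L$.*

1. *Every statistical query algorithm that agnostically learns patterns on uniform $\Sigma^L$ to accuracy $L^{-1/20}$ has cost at least $\exp(L^c)$.*
2. *With probability at least $1-e^{-L}$, a sample of $L^3$ random documents of length $L$ has at least $\exp(L^c)$ matched sets.*

*Proof.* Take $L$ from Lemma 11 and put $f=f_b$. Let $\mathfrak G$ be the product of $T$ copies of the alternating group on the eight types. Its $i$-th factor acts on a document by permuting the types of all markers of stage $i$. The action preserves the uniform distribution and permutes the functions $f_b$.

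Let $E_i$ average over the $i$-th factor. These operators are commuting orthogonal projections. Since each factor is 2-transitive, Lemma 11 gives
$$\sum_i\langle f,(1-E_i)f\rangle=\tfrac78\sum_i\big(\Pr[f_b\vee f_{b^i}]-\Pr[f_b]\big)=\Omega(T^{1/4}).\tag{4}$$

Put $\Delta=\lfloor T^{1/9}\rfloor$. Let $\mathcal V$ be the sum of the joint eigenspaces on which fewer than $\Delta$ of the $E_i$ vanish. Let $v\in\mathcal V$ be nearest to $f$ in $L_1$, so that $\|v\|_1\le2$. The function
$$\rho\mapsto\Big\langle f,\prod_i\big(\rho+(1-\rho)E_i\big)v\Big\rangle$$
is a polynomial of degree less than $\Delta$, bounded by 2 in absolute value on $[0,1]$. By Markov's inequality, its derivative at 1 is at most $4\Delta^2$. This derivative is $\sum_i\langle f,(1-E_i)v\rangle$. Since $|(1-E_i)f|\le1$, the left side of (4) is at most $4\Delta^2+T\|f-v\|_1$. Hence $\|f-v\|_1\ge2/T$ for large $T$.

By duality, there is $g\perp\mathcal V$ with $|g|\le1$ and $\langle f,g\rangle\ge2/T$. For $\pi\in\mathfrak G$, let $g_\pi=g\circ\pi$, and label a document $x$ by 1 with probability $(1+g_\pi(x))/2$. Since $g$ is orthogonal to constants, a Boolean hypothesis $F$ has error $\frac12-\langle F,g_\pi\rangle$. Some pattern has error at most $\frac12-2/T$. As $L^{-1/20}\le1/T$, a successful learner must output $F$ with $\langle F,g_\pi\rangle\ge1/T$.

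The alternating group on eight points has no nontrivial one-dimensional representation. So every irreducible component of $\mathcal V^\perp$ has dimension at least $2^\Delta$. The positive semidefinite operator $\mathbb E_\pi[g_\pi\otimes g_\pi]$ commutes with $\mathfrak G$, has range in $\mathcal V^\perp$, and has trace at most 1. Each nonzero eigenvalue thus has multiplicity at least $2^\Delta$. Therefore
$$\mathbb E_\pi\langle\psi,g_\pi\rangle^2\le2^{-\Delta}\qquad\text{whenever }|\psi|\le1 .\tag{5}$$

A query has expectation $\mathbb E\psi_0+\langle\psi_1,g_\pi\rangle$, where $\psi_0$ and $\psi_1$ are the half sum and the half difference of its values at the two labels. Let the oracle answer $\mathbb E\psi_0$ whenever this is within the tolerance. While it does so, the queries and the output are independent of $\pi$. By (5), for a random $\pi$ the learner succeeds with probability at most
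$$(q/\tau^2+T^2)\,2^{-\Delta}.$$
So its cost is at least $2^\Delta/4=\exp(L^{\Omega(1)})$.

The second claim follows from the first and Lemma 1, after decreasing $c$. □

## 6 Conclusion

We located the range of proximities in which uniformly random text over a large fixed alphabet makes word-association patterns of unbounded size easy to enumerate and to learn by statistical queries. Below $(\lambda-\delta)\sigma$, exact optimization takes polynomial time with high probability. Above $(\lambda+\delta)\sigma$, the number of matched sets and the statistical query cost are stretched exponential for infinitely many lengths. The same constant is the threshold for embedding one random sequence in another.

Three problems remain. Our results leave a window of $o(\sigma)$ proximities undecided, and they do not locate the transition for small alphabets such as that of DNA. The degree of the polynomial in Theorem 1 may be large. It is also open here whether a standard cryptographic assumption extends the stretched exponential bound of Theorem 3 to all algorithms.
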